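\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,float,algorithmic,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newfloat{algorithm}{hbt}{lop}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}{\mathds{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\mass}{mass}

\title{\Huge Quantum Maximum Entropy Inference Without a Gibbs Oracle}
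\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Maximum entropy inference recovers a Hamiltonian from the thermal averages of
  its own terms. Iterative algorithms for it call an oracle for the Gibbs states
  of trial Hamiltonians, which may be intractable even when the true system is
  simple. We show that on a lattice it suffices for the true Hamiltonian alone
  to be well behaved. If its averages are exponentially insensitive to distant
  couplings, then its couplings are exponentially insensitive to distant
  averages. This holds in every dimension and at every fixed temperature, with
  no mixing assumption on the trial Hamiltonians. It follows that maximum
  entropy inference learns all $m$ couplings to error $\eps$ from the optimal
  $O(\eps^{-2}\log m)$ copies, and that gradient descent converges globally in
  $O(\log(1/\eps))$ steps, independently of the system size. We then remove the
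  oracle. In two dimensions we give a classical algorithm with running time
  $m\cdot\mathrm{poly}(1/\eps)$. In any dimension, short runs of a Gibbs sampler
  suffice if it mixes rapidly for the true Hamiltonian. Finally, with no mixing
  assumption at all, inference has a linear-time approximation scheme in mean
  square error, although the oracle it replaces is NP-hard to approximate in
  the same sense.
\end{abstract}

\section{Introduction}\label{sec:intro}

A graphical model can be specified by its couplings or by the averages of its
terms. The passage from couplings to averages is the \emph{forward mapping}, and
its inverse is the \emph{backward mapping}~\cite{WJ08}. By Jaynes'
principle~\cite{Jay57}, the backward mapping amounts to maximizing entropy
subject to the given averages. On general graphs it is intractable, because it
can be used to approximate partition functions~\cite{Mon15,BGS14}.

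The quantum problem has the same form. We know local terms $H_1,\dots,H_m$, and
we are given approximations of the averages $\alpha_j=\tr(H_j\xi_\mu)$ in a
Gibbs state $\xi_\mu\propto\exp(\sum_j\mu_jH_j)$. The task is to find $\mu$.
With exact data, $\mu$ is the minimizer of the convex function
\begin{equation}\label{eq:dual}
  \ln\tr\exp\Bigl(\sum_j\lambda_jH_j\Bigr)-\lambda\cdot\alpha .
\end{equation}
Anshu, Arunachalam, Kuwahara and Soleimanifar~\cite{AAKS21} showed that
polynomially many copies of $\xi_\mu$ provide accurate enough data. Gao, Ji and
Wei~\cite{GJW24} analyzed quantum iterative scaling (QIS) and gradient descent
(GD) for \eqref{eq:dual}, and proved the local convergence rate
$1-\Omega(1/m^2)$. Ji and Wang~\cite{JW26} recently showed that \eqref{eq:dual}
is strongly convex with a constant independent of $m$, which improves the local
rate to $1-\Omega(1/m)$.

Each step of QIS or GD evaluates the forward mapping at a trial Hamiltonian. Gao,
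Ji and Wei note that this may be feasible when the physical system has decaying
correlations, and they leave open whether approximate local computations can
replace this \emph{Gibbs oracle}. The obstacle is that the trial Hamiltonians are
not the physical system. They may be critical or glassy, and so may the
Hamiltonians on the segment from a trial point to $\mu$.

Known algorithms avoid the obstacle by working in a convex set of parameters that
are all well behaved. This is the case at high temperature~\cite{HKT22}, for
classical models in a fast-mixing set onto which one can project~\cite{Dom15},
and for spin chains, where Kim and Garc\'ia-Pintos~\cite{KG26} obtain optimal
sample and time complexity. The latter authors ask whether their guarantees
extend to higher dimensions when correlations decay rapidly. There, a phase need
not be convex, and the learner may not know which phase the data come from.
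Onorati, Rouz\'e, Stilck Fran\c{c}a and Watson~\cite{ORFW23} bound the sample
complexity of maximum entropy inference in higher dimensions under uniform
clustering and Markov conditions, but in Wasserstein distance and not coefficient
by coefficient. A separate line of work learns Hamiltonians efficiently at all
temperatures~\cite{BLMT24,CAN25,Ber26,Yan26}. It measures additional
observables, whose supports grow with the precision, and so it does not compute
the backward mapping.

This paper makes three contributions. The first two are expressed through one
number $\ell$, the \emph{mixing length} of the true Hamiltonian. It is the
distance over which a change of couplings can affect the average of a term.

\paragraph{Locality of the Backward Mapping.}
Our main theorem (Theorem~\ref{thm:locality}) compares $\mu$ with an
\emph{arbitrary} bounded parameter vector $\lambda$. For every term $o$,
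\[
  |\lambda_o-\mu_o|^2\le C\sum_k e^{-d(o,k)/s}\,
  \bigl|\tr(H_k\xi_\lambda)-\tr(H_k\xi_\mu)\bigr|^2,
  \qquad s=\mathrm{poly}(\ell).
\]
When $\ell=O(1)$, maximum entropy inference therefore learns every coefficient
to error $\eps$ from $O(\eps^{-2}\log m)$ copies, by measuring only the terms.
This matches the lower bound of~\cite{HKT22} in $m$ and $\eps$. The general bound
of~\cite{JW26} is $O(m/\eps^2)$ copies for Euclidean error $\eps$. The same
estimate shows that GD with a constant step size converges from every starting
point at the rate $1-\Omega(1)$.

In the linear case this is the familiar fact that a localized positive definite
matrix has a localized inverse~\cite{CT73,DMS84}. The analysis in~\cite{KG26}
applies a fact of this kind to the Hessian averaged along a segment. In our
setting that Hessian need not be localized. We instead compare $\lambda$ with
hybrids that equal $\mu$ inside a ball and $\lambda$ outside it. Inside the ball,
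a hybrid inherits the good behavior of $\mu$. Averaging over the radius gives a
weighted energy estimate, in the spirit of Caccioppoli's inequality for elliptic
equations.

\paragraph{Removing the Gibbs Oracle.}
Locality lets us read each coefficient off a maximum entropy problem on a patch
of radius $O(\log(1/\eps))$. We solve the problem on a cube of side $R$ in
dimension $D$ in time $\exp(O(R^{D-1}))$. For $D=2$ and $\ell=O(1)$, this yields
a deterministic classical algorithm with running time
$m\cdot\mathrm{poly}(1/\eps)$ (Theorem~\ref{thm:classical}). In any dimension,
if a local Gibbs sampler mixes rapidly for the true Hamiltonian, then
$\eps^{-2}\,\mathrm{polylog}(m/\eps)$ steps of the sampler are enough
(Theorem~\ref{thm:sampler}).

\paragraph{Inference Without Mixing.}
Pointwise locality can fail in an ordered phase (Example~\ref{ex:ordered}).
However, the patch method achieves any fixed mean square error in linear time for
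\emph{every} lattice Hamiltonian (Theorem~\ref{thm:ptas}). For the forward
mapping this is NP-hard (Theorem~\ref{thm:forward}). Thus, at constant mean
square accuracy, the backward mapping on lattices is strictly easier than the
forward mapping unless $\mathrm{P}=\mathrm{NP}$.

\section{Preliminary}\label{sec:pre}

Fix integers $D\ge2$ and $r_0\ge1$ and a real number $\beta>0$. Qubits sit on a
finite set $\Lambda\subset\mathbb{Z}^D$, and $|x-y|$ is the $\ell_\infty$
distance. The terms $H_1,\dots,H_m$ are distinct nonidentity Pauli strings whose
supports have diameter at most $r_0$. We absorb the inverse temperature and the
sign into the parameters, which range over $\Theta=[-\beta,\beta]^m$, and write
\[
  Z(\lambda)=\tr e^{\lambda\cdot H},\qquad
  \xi_\lambda=\frac{e^{\lambda\cdot H}}{Z(\lambda)},\qquad
  a_j(\lambda)=\tr(H_j\xi_\lambda).
\]
The forward mapping is $a=\nabla\ln Z$, and $L=\nabla^2\ln Z$ is its Jacobian.
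The true parameter is $\mu\in\Theta$, and $\alpha=a(\mu)$. The data are a vector
$\hat\alpha\in[-1,1]^m$. Positive constants $C,c$ and the constants in
$O(\cdot)$ depend only on $D,r_0,\beta$ unless stated otherwise, and may change
from line to line.

Choose a site $x_j$ in the support of each $H_j$. Set $d(j,k)=|x_j-x_k|$ and
$B_j(r)=\{k:d(j,k)<r\}$. Each site meets $O(1)$ terms, so for $s\ge1$,
\begin{equation}\label{eq:growth}
  |B_j(r)|\le C(1+r)^D,\qquad \sum_ke^{-d(j,k)/s}\le Cs^D,\qquad
  \sum_kd(j,k)\,e^{-d(j,k)/s}\le Cs^{D+1}.
\end{equation}

By Duhamel's formula and H\"older's inequality, every partial derivative of $Z$,
of any order, is at most $Z$ in absolute value. The first, second and third
partial derivatives of $\ln Z$ are therefore bounded by $1$, $2$ and $6$. In
particular,
\begin{equation}\label{eq:taylor}
  \Bigl|a_j(\nu+v)-a_j(\nu)-\sum_kL_{jk}(\nu)v_k\Bigr|\le3\norm{v}_1^2 .
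\end{equation}
We rely on the following result, restated in our normalization.

\begin{theorem}[Theorem 1.1 of~\cite{JW26}]\label{thm:convex}
  There is $\kappa\in(0,1]$, depending only on $D,r_0,\beta$, such that
  $L(\lambda)\succeq\kappa\I$ for all $\lambda\in\Theta$.
\end{theorem}

Integrating along a segment, we get
\begin{equation}\label{eq:monotone}
  (\lambda-\nu)\cdot\bigl(a(\lambda)-a(\nu)\bigr)\ge\kappa\norm{\lambda-\nu}_2^2
  \qquad(\lambda,\nu\in\Theta).
\end{equation}

\begin{definition}\label{def:mixing}
  Let $\ell\ge1$. The parameter $\mu$ has \emph{mixing length at most $\ell$} if,
  for every term $j$, every $r\ge0$ and every $\lambda\in\Theta$ that agrees with
  $\mu$ on $B_j(r)$,
  \[
    |a_j(\lambda)-a_j(\mu)|\le4e^{-r/\ell}.
  \]
\end{definition}

This is a form of the weak spatial mixing condition of statistical
mechanics~\cite{MO94}, with the outside couplings as boundary condition. It is
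required only of the terms themselves. The prefactor is a convention: since the
left side is at most $2$, a bound $Ke^{-\gamma r}$ with $K\ge2$ gives mixing
length at most $\max\{1,\gamma^{-1}\log_2K\}$.

The condition can also be phrased as decay of correlations. Suppose that
$|L_{jk}(\lambda)|\le Ke^{-\gamma d(j,k)}$ whenever $\lambda\in\Theta$ agrees
with $\mu$ on $B_j(d(j,k))$. Changing the couplings one at a time, farthest from
$j$ first, shows that the mixing length is bounded in terms of $K$ and $\gamma$.
Lemma~\ref{lem:hessian} gives the converse. As an example, take the terms of the
classical Ising model. The ferromagnet at any fixed temperature above the
critical one has bounded mixing length~\cite{ABF87,DT16}, although for large
$\beta$ the box $\Theta$ also contains ordered and frustrated models.
Proposition~\ref{prop:sampler} shows that rapid mixing of a quantum Gibbs sampler
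at $\mu$ is another sufficient condition.

\section{Local Maximum Entropy Inference}\label{sec:algorithms}

This section presents the two algorithms that we analyze. For a set $P$ of terms,
define
\begin{equation}\label{eq:patch}
  \lambda^P=\operatorname{argmin}\bigl\{\ln Z(\lambda)-\lambda\cdot\hat\alpha
  \;:\;\lambda\in\Theta,\ \lambda_j=0\text{ for }j\notin P\bigr\}.
\end{equation}
The minimizer is unique by Theorem~\ref{thm:convex}. When $P$ contains all terms,
it is the usual maximum entropy estimator. In general, \eqref{eq:patch} involves
only the data in $P$ and the qubits on which $P$ acts.

\begin{algorithm}[hbt!]
  \textbf{Input:} Data $\hat\alpha$ and a radius $R\ge1$.\\
  \textbf{Output:} An estimate $\hat\mu\in\Theta$.
  \begin{algorithmic}[1]
    \FOR{$o=1,2,\dots,m$}
      \STATE{Solve \eqref{eq:patch} for $P=B_o(R)$.}
      \STATE{Set $\hat\mu_o=\lambda^P_o$.}
    \ENDFOR
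  \end{algorithmic}
  \caption{Local maximum entropy inference.}\label{alg:patch}
\end{algorithm}

Fitting a model patch by patch is a known idea for classical Markov random
fields, where extra terms on the boundary can represent the rest of the system
exactly~\cite{MDF14}. Algorithm~\ref{alg:patch} adds no such terms. Its patch
model is misspecified, and the fitted couplings near the boundary are typically
wrong by a constant. We must show that these errors do not reach the center.

\begin{algorithm}[hbt!]
  \textbf{Input:} Data $\hat\alpha$, a step size $\eta$, and any
  $\lambda^{(0)}\in\Theta$.\\
  \textbf{Output:} Estimates $\lambda^{(1)},\lambda^{(2)},\dots\in\Theta$.
  \begin{algorithmic}[1]
    \FOR{$t=0,1,2,\dots$}
      \STATE{Compute an approximation $g^{(t)}$ of $a(\lambda^{(t)})-\hat\alpha$.}
      \STATE{Obtain $\lambda^{(t+1)}$ by clipping each coordinate of
        $\lambda^{(t)}-\eta g^{(t)}$ to $[-\beta,\beta]$.}
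    \ENDFOR
  \end{algorithmic}
  \caption{Gradient descent with clipping.}\label{alg:gd}
\end{algorithm}

In these coordinates, the GD step size of~\cite{GJW24} is $1/(4m)$. The standard
analysis needs a step of this order, since $\norm{L(\lambda)}$ can be of order
$m$ at a first-order transition. We will take $\eta$ independent of $m$. The
objective may then increase along the iteration, but a weighted distance to
$\mu$ contracts.

\section{Locality and Convergence Rate}\label{sec:locality}

Throughout this section, $\mu$ has mixing length at most $\ell$.
Definition~\ref{def:mixing} gives a bound that does not shrink with the size of
the perturbation. The first step, proved in Appendix~\ref{sec:proofs}, upgrades
it to a bound that is linear in the perturbation.

\begin{proposition}\label{prop:response}
  For every $\lambda\in\Theta$ and every $j$,
  \[
    |a_j(\lambda)-\alpha_j|\le\sum_k\Gamma_{jk}\,|\lambda_k-\mu_k|,\qquad
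    \Gamma_{jk}=C\ell^{2D}e^{-d(j,k)/(4\ell)}.
  \]
\end{proposition}

For a sufficiently large constant $C_0\ge4$, set
\[
  s=C_0\ell^{3D+1},\qquad M=C_0\ell^{3D}.
\]
For each term $o$, define an inner product and its norm by
\[
  \ip{u}{v}_o=\sum_je^{-d(o,j)/s}u_jv_j,\qquad \norm{u}_o^2=\ip{u}{u}_o .
\]
By \eqref{eq:growth}, there is $V=O(s^{D/2})$ such that
$|u_o|\le\norm{u}_o\le V\norm{u}_\infty$ for all $u$ and $o$. The central
estimate says that \eqref{eq:monotone} survives in each of these norms, provided
one of the two points is $\mu$.

\begin{proposition}\label{prop:weighted}
  For every $\lambda\in\Theta$ and every term $o$, with $w=\lambda-\mu$,
  \begin{align}
    \ip{w}{a(\lambda)-\alpha}_o&\ge\tfrac{\kappa}{2}\norm{w}_o^2,\label{eq:lower}\\
    \norm{a(\lambda)-\alpha}_o&\le M\norm{w}_o.\label{eq:upper}
  \end{align}
\end{proposition}

\begin{proof}
  Write $\phi_j=e^{-d(o,j)/s}$ and $u_j=\sqrt{\phi_j}\,|w_j|$, so that
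  $\norm{u}_2=\norm{w}_o$. The triangle inequality and $s\ge4\ell$ give
  \begin{equation}\label{eq:weights}
    \sqrt{\phi_j/\phi_k}\le e^{d(j,k)/(8\ell)},\qquad
    (\phi_j-\phi_k)_+\le\phi_j\frac{d(j,k)}{s}
    \le\sqrt{\phi_j\phi_k}\,\frac{d(j,k)}{s}\,e^{d(j,k)/(8\ell)}.
  \end{equation}
  Let $\Gamma'_{jk}=\Gamma_{jk}e^{d(j,k)/(8\ell)}$. By \eqref{eq:growth}, the
  nonnegative symmetric matrices $(\Gamma'_{jk})$ and $(d(j,k)\Gamma'_{jk})$ have
  row sums at most $C\ell^{3D}$ and $C\ell^{3D+1}$. Their operator norms obey the
  same bounds. Proposition~\ref{prop:response} gives
  $\sqrt{\phi_j}\,|a_j(\lambda)-\alpha_j|\le(\Gamma'u)_j$, which proves
  \eqref{eq:upper}.

  For \eqref{eq:lower}, let $S$ be any set of terms. Let $\nu\in\Theta$ be the
  hybrid that equals $\mu$ on $S$ and $\lambda$ off $S$. We apply
  \eqref{eq:monotone} to the pair $\lambda,\nu$ and
  Proposition~\ref{prop:response} to $\nu$:
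  \begin{align*}
    \sum_{j\in S}w_j\bigl(a_j(\lambda)-\alpha_j\bigr)
    &=(\lambda-\nu)\cdot\bigl(a(\lambda)-a(\nu)\bigr)
      +\sum_{j\in S}w_j\bigl(a_j(\nu)-\alpha_j\bigr)\\
    &\ge\kappa\sum_{j\in S}w_j^2-\sum_{j\in S,\,k\notin S}\Gamma_{jk}|w_j||w_k|.
  \end{align*}
  Take $S=\{j:\phi_j>t\}$ and integrate over $t\in(0,1)$. With
  \eqref{eq:weights}, this gives
  \begin{align*}
    \ip{w}{a(\lambda)-\alpha}_o
    &\ge\kappa\norm{w}_o^2-\sum_{j,k}(\phi_j-\phi_k)_+\Gamma_{jk}|w_j||w_k|\\
    &\ge\kappa\norm{w}_o^2-\frac1s\sum_{j,k}d(j,k)\Gamma'_{jk}u_ju_k
    \;\ge\;\Bigl(\kappa-\frac{C\ell^{3D+1}}{s}\Bigr)\norm{w}_o^2 .
  \end{align*}
  The constant $C$ does not depend on $C_0$, so a large $C_0$ gives
  \eqref{eq:lower}.
\end{proof}

We can now state the main theorem and its consequences for the two algorithms.

\begin{theorem}[Locality of the backward mapping]\label{thm:locality}
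  Let $\mu$ have mixing length at most $\ell$. For every $\lambda\in\Theta$ and
  every term $o$,
  \[
    |\lambda_o-\mu_o|^2\le\frac{4}{\kappa^2}\sum_ke^{-d(o,k)/s}\,
    |a_k(\lambda)-a_k(\mu)|^2 .
  \]
  In particular,
  $\norm{\lambda-\mu}_\infty\le(2V/\kappa)\norm{a(\lambda)-a(\mu)}_\infty$.
\end{theorem}

\begin{proof}
  Apply the Cauchy--Schwarz inequality to \eqref{eq:lower} and use
  $|w_o|\le\norm{w}_o$.
\end{proof}

\begin{theorem}\label{thm:patch}
  Let $\mu$ have mixing length at most $\ell$, and let
  $\norm{\hat\alpha-\alpha}_\infty\le\zeta$. If $P\supseteq B_o(R)$, then
  \[
    |\lambda^P_o-\mu_o|\le Cs^{D/2}\bigl(\zeta+e^{-R/(4s)}\bigr).
  \]
  Consequently, $O(s^D\eps^{-2}\log(2m/\delta))$ copies of $\xi_\mu$, measured
  qubit by qubit, suffice for the maximum entropy estimator to have error at most
  $\eps$ in every coordinate with probability $1-\delta$.
\end{theorem}

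\begin{proof}
  Let $w=\lambda^P-\mu$. For $j\in P$, moving $\lambda^P_j$ toward $\mu_j$ is
  feasible in \eqref{eq:patch}, so $w_j(a_j(\lambda^P)-\hat\alpha_j)\le0$. Hence
  \begin{equation}\label{eq:kkt}
    w_j\bigl(a_j(\lambda^P)-\alpha_j\bigr)\le|w_j|f_j,\qquad
    f_j=\begin{cases}|\hat\alpha_j-\alpha_j|&j\in P,\\2&j\notin P.\end{cases}
  \end{equation}
  By \eqref{eq:lower}, $\norm{w}_o\le(2/\kappa)\norm{f}_o$. By
  \eqref{eq:growth}, $\norm{f}_o^2\le Cs^D(\zeta^2+e^{-R/(2s)})$. This proves the
  first claim.

  If $P$ contains all terms, we may let $R\to\infty$, so accuracy
  $\zeta=c\eps s^{-D/2}$ is enough. The terms split into $O(1)$ groups, each with
  disjoint supports, and each group can be measured on one copy by single-qubit
  Pauli measurements. Hoeffding's inequality and a union bound give the stated
  number of copies.
\end{proof}

The lower bound $\Omega(\eps^{-2}\log(m/\delta))$ of~\cite{HKT22} uses
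noninteracting pairs of qubits, which have bounded mixing length. So for fixed
$\beta$ and $\ell$ no learner has a better order of sample complexity, whatever
measurements it makes.

\begin{theorem}\label{thm:gd}
  Let $\mu$ have mixing length at most $\ell$. Run Algorithm~\ref{alg:gd} with
  $\eta=\kappa/(2M^2)$, and suppose that
  $\norm{g^{(t)}-(a(\lambda^{(t)})-\alpha)}_\infty\le\zeta_t$. Then
  $E_t=\max_o\norm{\lambda^{(t)}-\mu}_o$ satisfies
  \begin{equation}\label{eq:step}
    E_{t+1}\le(1-\eta\kappa/4)E_t+\eta V\zeta_t .
  \end{equation}
  If $\zeta_t\le\zeta$ for all $t$, then from every starting point in $\Theta$,
  \[
    \norm{\lambda^{(t)}-\mu}_\infty\le2\beta V(1-\eta\kappa/4)^t+4V\zeta/\kappa .
  \]
\end{theorem}

\begin{proof}
  Let $w=\lambda^{(t)}-\mu$ and $g=a(\lambda^{(t)})-\alpha$.
  Proposition~\ref{prop:weighted} gives
  \[
    \norm{w-\eta g}_o^2\le(1-\eta\kappa+\eta^2M^2)\norm{w}_o^2
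    =(1-\eta\kappa/2)\norm{w}_o^2\le(1-\eta\kappa/4)^2\norm{w}_o^2 .
  \]
  Replacing $g$ by $g^{(t)}$ adds at most $\eta V\zeta_t$ to the norm. Clipping
  moves no coordinate farther from $\mu$. This proves \eqref{eq:step}. Iterating
  it from $E_0\le2\beta V$ proves the rest.
\end{proof}

The rate is $1-\Omega(\ell^{-6D})$, and it does not involve $m$. The same proof
covers an over-relaxed form of QIS. With exact data, use the logarithmic update
$g^{(t)}_j=b\ln\frac{b+a_j(\lambda^{(t)})}{b+\alpha_j}$, which belongs to the
positive operators $b\I+H_j$, and take $b=16M/\kappa$. Then
$|g^{(t)}_j-g_j|\le(2/b)|g_j|$, so \eqref{eq:upper} gives
$E_{t+1}\le(1-\eta\kappa/8)E_t$.

\section{Removing the Gibbs Oracle}\label{sec:oracle}

By Theorem~\ref{thm:patch}, Algorithm~\ref{alg:patch} needs patches of radius
$R=O(\log(1/\eps))$ when $\ell=O(1)$. Exact diagonalization of a patch costs
$\exp(O(R^D))$, which is not polynomial in $1/\eps$ even for $D=2$. The tensor
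networks of~\cite{MSVC15} have bond dimension $\mathrm{poly}(R/\eps)$, and
contracting them row by row is no faster. The following theorem, proved in
Appendix~\ref{sec:cube}, brings the cost down to that of a classical transfer
matrix. It needs no mixing assumption.

\begin{theorem}\label{thm:cube}
  Let the terms in $P$ be supported in a cube of side $R$, and let
  $W\ge R^{D-1}$. A deterministic classical algorithm computes the log-partition
  function of the cube, at any $\lambda\in\Theta$ supported on $P$, to error
  $e^{-W}$ in time $e^{O(W)}$. The minimizer $\lambda^P$ can be computed to
  Euclidean error $e^{-W}$ in time $e^{O(W)}$.
\end{theorem}

\begin{theorem}\label{thm:classical}
  Let $\mu$ have mixing length at most $\ell$, and let $\eps\in(0,1/2)$. Given
  $\ell$ and data with $\norm{\hat\alpha-\alpha}_\infty\le c\eps s^{-D/2}$, a
  deterministic classical algorithm finds $\hat\mu\in\Theta$ with
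  $\norm{\hat\mu-\mu}_\infty\le\eps$ in time
  \[
    m\cdot\exp\Bigl(O\bigl((s\ln(s/\eps))^{D-1}\bigr)\Bigr).
  \]
  For $D=2$ and $\ell=O(1)$, the time is $m\cdot\mathrm{poly}(1/\eps)$.
\end{theorem}

\begin{proof}
  Run Algorithm~\ref{alg:patch} with $R=\lceil Cs\ln(s/\eps)\rceil$. By
  Theorem~\ref{thm:patch}, exact patch solutions give error at most $\eps/2$.
  Each patch lies in a cube of side $O(R)$, so Theorem~\ref{thm:cube} with
  $W=O(R^{D-1})$ solves it to error $\eps/2$.
\end{proof}

In higher dimensions we turn to Gibbs samplers. For an observable $O$ and a site
$x$, write
\[
  \partial_xO=O-\tfrac12\tr_x(O)\otimes\I_x,\qquad
  \Lip(O)=\sum_x\norm{\partial_xO},\qquad
  \osc(O)=\min_{z\in\mathbb{R}}\norm{O-z\I}.
\]

\begin{definition}\label{def:sampler}
  A \emph{local sampler} is a family of channels $\T_\lambda$,
  $\lambda\in\Theta$, written in the Heisenberg picture, such that for some
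  constants $C_1,c_1>0$ and all $O$,
  \begin{align}
    \tr(\xi_\lambda\T_\lambda O)&=\tr(\xi_\lambda O),\label{eq:s1}\\
    \norm{\partial_x\T_\lambda O}&\le C_1\sum_ye^{-c_1|x-y|}\norm{\partial_yO},
    \label{eq:s2}\\
    \norm{(\T_\lambda-\T_\nu)O}&\le C_1\sum_{y,k}e^{-c_1|y-x_k|}\,
    |\lambda_k-\nu_k|\,\norm{\partial_yO}.\label{eq:s3}
  \end{align}
  It \emph{mixes rapidly at $\mu$} if $\osc(\T_\mu^tO)\le C_1e^{-c_1t}\Lip(O)$
  for all $O$ and all integers $t\ge0$.
\end{definition}

Conditions \eqref{eq:s2} and \eqref{eq:s3} are Lieb--Robinson bounds and say
nothing about mixing. Lemma~\ref{lem:lindblad} verifies them for unit-time
evolution under an exponentially localized Lindbladian. The sampler
of~\cite{CKG23} is the motivating example, and~\cite{RFA24} proves its rapid
mixing at high temperature by contracting $\Lip$. In statements about samplers,
constants may also depend on $C_1$ and $c_1$. The next result is proved in
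Appendix~\ref{sec:samplers}.

\begin{proposition}\label{prop:sampler}
  Suppose a local sampler mixes rapidly at $\mu$. Then $\mu$ has mixing length
  $O(1)$. Moreover, there is a constant $C_2$ with the following property. If
  $\lambda\in\Theta$, $\norm{\lambda-\mu}_\infty\le\delta\le1/2$ and
  $t\ge C_2\ln(1/\delta)$, then for every state $\rho$ and every $j$,
  \[
    \bigl|\tr(\rho\,\T_\lambda^tH_j)-a_j(\lambda)\bigr|\le C_2\delta^{3/2}.
  \]
\end{proposition}

So near $\mu$, the bias of a short run is of higher order than the error that GD
is trying to correct. Algorithm~\ref{alg:patch} gets us near $\mu$ in linear
time.

\begin{theorem}\label{thm:sampler}
  Suppose a local sampler mixes rapidly at $\mu$, and let $\eps\in(0,1/2)$. Given
  data with $\norm{\hat\alpha-\alpha}_\infty\le c\eps$, one can find $\hat\mu$
  with $\norm{\hat\mu-\mu}_\infty\le\eps$, with probability at least $2/3$, using
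  \[
    O\bigl(\eps^{-2}\log(m/\eps)\log(1/\eps)\bigr)
  \]
  runs of the sampler. Each run starts from an arbitrary state, lasts
  $O(\log(1/\eps))$ steps, and is followed by single-qubit measurements and
  $O(m)$ arithmetic operations.
\end{theorem}

\begin{proof}
  By Proposition~\ref{prop:sampler}, $\eta$ and $V$ are constants. Choose a
  constant $\delta_0\le1/2$ with $VC_2\delta_0^{1/2}\le\kappa/16$. After
  decreasing $c$, we may assume $\eps\le\delta_0$. Theorem~\ref{thm:classical}
  with accuracy $\delta_0/V$ gives, in time $O(m)$, a starting point with
  $E_0\le\delta_0$.

  Run Algorithm~\ref{alg:gd} from this point. In round $t$, estimate
  $a(\lambda^{(t)})$ from runs of $\lceil C_2\ln(1/\eps)\rceil$ steps. With
  $O(\eps^{-2}\log(m/\eps))$ runs per round and $c$ small, the sampling error
  and the data error add up to at most $\kappa\eps/(16V)$ in every coordinate.
  By Hoeffding's inequality, this holds in all of the first $O(\log(1/\eps))$
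  rounds with probability at least $2/3$.

  Put $\delta_t=\max\{\eps,(1-\eta\kappa/8)^t\delta_0\}$. If $E_t\le\delta_t$,
  then Proposition~\ref{prop:sampler} gives
  \[
    V\zeta_t\le VC_2\delta_t^{3/2}+\kappa\eps/16\le\kappa\delta_t/8 ,
  \]
  and \eqref{eq:step} gives $E_{t+1}\le(1-\eta\kappa/8)\delta_t\le\delta_{t+1}$.
  Hence $E_t\le\eps$ after $O(\log(1/\eps))$ rounds.
\end{proof}

When a step of the sampler costs $m\cdot\mathrm{polylog}(m/\eps)$ gates, the
total cost is within logarithmic factors of the cost of measuring the copies
that provide the data.

\section{Inference Without Mixing}\label{sec:general}

Some assumption on $\mu$ is needed for Theorem~\ref{thm:locality}.

\begin{example}\label{ex:ordered}
  On a square, take the terms $\sigma_z\otimes\sigma_z$ on all edges, and the
  terms $\sigma_z$ at two sites $x$ and $y$. Let $G$ be the correlation of these
  two spins in the Ising model with coupling $J>0$ and no field. Let $\mu$ have
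  coupling $J$ on the edges, field $1$ at $y$, and a field $h$ at $x$ with
  $\tanh h=-G\tanh1$. The magnetization at $x$ is proportional to
  $\tanh h+G\tanh1$, so it vanishes. Obtain $\lambda$ by negating both fields. By
  spin-flip symmetry, $a(\lambda)$ and $a(\mu)$ differ only in the term at $y$,
  while the fields at $x$ differ by at least $2G\tanh1$. For large $J$, the
  number $G$ stays bounded away from zero for sites arbitrarily far apart.
\end{example}

On average over the terms, however, the oracle can always be removed. We combine
\eqref{eq:kkt} with Baker's shifting technique~\cite{Bak94}. Write
$\norm{v}_{\mathrm{rms}}=\norm{v}_2/\sqrt m$.

\begin{theorem}\label{thm:ptas}
  Let $\mu\in\Theta$ be arbitrary and let $\eps\in(0,1/2)$. Given data with
  $\norm{\hat\alpha-\alpha}_{\mathrm{rms}}\le\kappa\eps/3$, a deterministic
  classical algorithm finds $\hat\mu$ with
  $\norm{\hat\mu-\mu}_{\mathrm{rms}}\le\eps$ in time
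  $m\cdot\exp(O(\eps^{-2(D-1)}))$.
\end{theorem}

\begin{proof}
  Tile $\mathbb{Z}^D$ by cubes of side $R=\lceil32Dr_0/(\kappa\eps)^2\rceil$, and
  consider the $R$ shifts of the tiling along the main diagonal. Each term is cut
  by at most $Dr_0$ of them. Choose a shift that cuts at most $Dr_0m/R$ terms,
  and let $P$ be the set of uncut terms. Inequality \eqref{eq:kkt} did not use
  mixing. Summing it over $j$ and applying \eqref{eq:monotone}, we obtain
  \[
    \kappa^2\norm{\lambda^P-\mu}_{\mathrm{rms}}^2\le\norm{f}_{\mathrm{rms}}^2
    \le\frac{\kappa^2\eps^2}{9}+\frac{4Dr_0}{R}\le\frac{\kappa^2\eps^2}{4}.
  \]
  Problem \eqref{eq:patch} splits into at most $m$ independent problems, one for
  each occupied cube. Theorem~\ref{thm:cube} solves each of them to error
  $\eps/2$.
\end{proof}

The forward mapping has no such approximation scheme unless
$\mathrm{P}=\mathrm{NP}$. The proof is in Appendix~\ref{sec:hardness}.

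\begin{theorem}\label{thm:forward}
  Let $D=2$ and $r_0=5$, and let $\beta$ be a sufficiently large constant. Given
  the terms and a rational $\mu\in\Theta$, it is NP-hard to find $\tilde\alpha$
  with $\norm{\tilde\alpha-a(\mu)}_{\mathrm{rms}}\le1/10$, even when all terms
  are diagonal.
\end{theorem}

\section{Discussions}

We have shown that locality of the forward mapping at a single point implies
locality of the backward mapping at that point. This gives optimal sample
complexity, a convergence rate independent of the system size, and algorithms
that do not need a Gibbs oracle.

Several questions remain. For $D\ge3$, bounded mixing length alone gives a
running time that is linear in $m$ but quasi-polynomial in $1/\eps$, and our
polynomial bound needs a rapidly mixing sampler. We have not optimized the powers
of $\ell$ or tracked the dependence on $\beta$, which~\cite{KG26} does for chains.
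Finally, Example~\ref{ex:ordered} relies on an order parameter that almost none
of the terms can detect. It would be interesting to know whether the backward
mapping remains local in ordered phases when the data distinguish the coexisting
states.

\appendix

\section{Proofs for Locality}\label{sec:proofs}

This section proves Proposition~\ref{prop:response}. We first bound entries of
the Hessian by Landau's argument: a small function with a bounded second
derivative has a small first derivative.

\begin{lemma}\label{lem:hessian}
  Let $\mu$ have mixing length at most $\ell$. If $\nu\in\Theta$ agrees with
  $\mu$ on $B_j(d(j,k))$, then $|L_{jk}(\nu)|\le Ce^{-d(j,k)/(2\ell)}$.
\end{lemma}

\begin{proof}
  Write $d=d(j,k)$. Obtain $\nu'$ from $\nu$ by moving coordinate $k$ a distance
  $t=\beta e^{-d/(2\ell)}$, in a direction that keeps $\nu'$ in $\Theta$. Since
  $k\notin B_j(d)$, both $\nu$ and $\nu'$ agree with $\mu$ on $B_j(d)$. Hence
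  $|a_j(\nu')-a_j(\nu)|\le8e^{-d/\ell}$. By \eqref{eq:taylor},
  \[
    |L_{jk}(\nu)|\le\frac{8e^{-d/\ell}}{t}+3t
    =\Bigl(\frac8\beta+3\beta\Bigr)e^{-d/(2\ell)}.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:response}]
  Let $w=\lambda-\mu$ and $\delta=\max_ke^{-d(j,k)/(4\ell)}|w_k|$. It suffices to
  prove $|a_j(\lambda)-\alpha_j|\le C\ell^{2D}\delta$. This is clear if
  $\delta=0$ or $\delta\ge1$. Otherwise, set $r=\ell\ln(1/\delta)$ and
  $B=B_j(r)$. Let $\nu$ equal $\mu$ on $B$ and $\lambda$ off $B$.
  Definition~\ref{def:mixing} gives $|a_j(\nu)-\alpha_j|\le4\delta$.

  Lemma~\ref{lem:hessian} applies to $\nu$ for every $k\in B$. By
  \eqref{eq:taylor},
  \[
    |a_j(\lambda)-a_j(\nu)|\le C\sum_{k\in B}e^{-d(j,k)/(2\ell)}|w_k|
    +3\Bigl(\sum_{k\in B}|w_k|\Bigr)^2 .
  \]
  We have $|w_k|\le\delta e^{d(j,k)/(4\ell)}$, so the first term is at most
  $C\ell^D\delta$ by \eqref{eq:growth}. For $k\in B$ we also have
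  $|w_k|\le\delta e^{r/(4\ell)}=\delta^{3/4}$. The second term is therefore at
  most
  \[
    C(1+r)^{2D}\delta^{3/2}
    \le C\ell^{2D}\bigl(1+\ln(1/\delta)\bigr)^{2D}\delta^{3/2}
    \le C\ell^{2D}\delta .\qedhere
  \]
\end{proof}

\section{The Partition Function of a Cube}\label{sec:cube}

This section proves Theorem~\ref{thm:cube}. We start from the cluster expansion
of~\cite{Has06,KGKRE14} and pass to low temperature through Schatten norms, as
in~\cite{MSVC15}. Those works limit the size of each cluster. We use a different
truncation, which limits the \emph{total} size of the clusters that cross any
layer of the cube.

\paragraph{Expansion.}
All operators act on the qubits of the cube. Let $p$ be a large constant integer,
and for $S\subseteq P$ put $h_S=\frac1p\sum_{j\in S}\lambda_jH_j$. With
$G=e^{h_P}$, the partition function is $\tr G^p=\norm{G}_p^p$.

Call two terms adjacent if their supports meet, and let the constant
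$\Delta\ge2$ bound the degree of this graph. A \emph{cluster} is a nonempty
connected set of terms. At most $(e\Delta)^q$ clusters of size $q$ contain a given
term. A \emph{family} is a set of clusters with pairwise disjoint supports, and
its \emph{mass} is its total number of terms. Define
\[
  K_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}e^{h_{S'}} .
\]
This is the sum of those words in the Taylor series of $G$ whose set of letters
is exactly $S$. Thus $\norm{K_S}\le(e^{\beta/p}-1)^{|S|}$, and
$e^{h_Y}=\sum_{S\subseteq Y}K_S$ for every $Y\subseteq P$. The operator $K_S$ is
the product of the $K_\gamma$ over the connected components $\gamma$ of $S$. So
$G=\sum_{\mathcal F}K_{\mathcal F}$, where $\mathcal F$ ranges over families and
$K_{\mathcal F}=\prod_{\gamma\in\mathcal F}K_\gamma$.

\paragraph{Truncation.}
Number the layers of the cube $0,\dots,R-1$ by their first coordinate. A cluster
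$\gamma$ belongs to \emph{bin} $(k,i)$ if $2^k\le|\gamma|<2^{k+1}$ and the first
layer that it meets lies in $[i2^k,(i+1)2^k)$. We call $k$ the scale of the bin.
The bin is \emph{heavy} for a family if the clusters of the family in that bin
have mass greater than $W2^{-k}$. A family is \emph{admissible} if its heavy bins
contain total mass at most $2W$. Subfamilies of admissible families are
admissible. Let $\widetilde G$ be the sum of $K_{\mathcal F}$ over admissible
families.

\begin{lemma}\label{lem:truncation}
  For a large enough constant $p$, we have
  $\norm{G-\widetilde G}_p\le e^{-W}\norm{G}_p$.
\end{lemma}

\begin{proof}
  Let $\chi$ be the indicator of inadmissibility. By M\"obius inversion,
  \[
    \chi(\mathcal F)=\sum_{\mathcal E\subseteq\mathcal F}\hat\chi(\mathcal E),
    \qquad
    \hat\chi(\mathcal E)=\sum_{\mathcal E'\subseteq\mathcal E}
    (-1)^{|\mathcal E\setminus\mathcal E'|}\chi(\mathcal E').
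  \]
  Clearly $|\hat\chi(\mathcal E)|\le2^{\mass\mathcal E}$, and
  $\hat\chi(\mathcal E)=0$ if $\mass\mathcal E\le2W$. Suppose some
  $\gamma\in\mathcal E$ lies in a bin that is not heavy for $\mathcal E$. That bin
  is not heavy for any subfamily, so adding or removing $\gamma$ does not change
  $\chi(\mathcal E')$. The terms then cancel in pairs, and again
  $\hat\chi(\mathcal E)=0$.

  Let $Y(\mathcal E)$ be the set of terms whose supports avoid that of
  $\mathcal E$. Summing over the families that contain $\mathcal E$ gives
  \[
    G-\widetilde G=\sum_{\mathcal E}\hat\chi(\mathcal E)\,K_{\mathcal E}\,
    e^{h_{Y(\mathcal E)}} .
  \]
  At most $(\Delta+1)\mass\mathcal E$ terms lie outside $Y=Y(\mathcal E)$, and
  Weyl's inequality gives $\norm{e^{h_Y}}_p\le e^{\norm{h_P-h_Y}}\norm{G}_p$. Set
  $y=2(e^{\beta/p}-1)e^{(\Delta+1)\beta/p}$, which tends to zero as $p$ grows.
  Then
  \begin{equation}\label{eq:bins}
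    \frac{\norm{G-\widetilde G}_p}{\norm{G}_p}
    \le\sum_{\mathcal E:\,\hat\chi(\mathcal E)\ne0}y^{\mass\mathcal E}
    \le e^{-2W}\prod_{k,i}(1+\omega_{k,i}),
  \end{equation}
  where $\omega_{k,i}$ is the sum of $(ey)^{\mass\mathcal E}$ over the families
  $\mathcal E$ that lie within bin $(k,i)$ and make it heavy.

  Every cluster in bin $(k,i)$ contains one of the at most $C2^kR^{D-1}$ terms
  that meet the layers of the bin. For $y$ below a constant, we therefore have,
  for all $k\ge0$,
  \[
    \sum_{\gamma\text{ in bin }(k,i)}(e^3y)^{|\gamma|}
    \le C2^kW\sum_{q\ge2^k}(e^4\Delta y)^q\le W2^{-k}.
  \]
  A family counted in $\omega_{k,i}$ has mass at least $W2^{-k}$ and at least
  $2^k$. Hence
  \[
    \omega_{k,i}\le e^{-W2^{-k}-2^k}\prod_{\gamma\text{ in bin }(k,i)}
    \bigl(1+(e^3y)^{|\gamma|}\bigr)\le e^{-2^k}.
  \]
  There are at most $R\le W$ bins of each scale, and $\sum_{k\ge0}e^{-2^k}<1$. The
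  product in \eqref{eq:bins} is thus at most $e^W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
  By Lemma~\ref{lem:truncation} and H\"older's inequality, $\tr\widetilde G^p$
  approximates $\tr G^p$ with relative error at most
  $(1+e^{-W})^p-1\le2^pe^{-W}$. After increasing $W$ by a constant, it remains to
  evaluate $\tr\widetilde G^p$.

  Expand each $K_\gamma$ in Pauli strings on its support, and call a cluster with
  a chosen string \emph{labeled}. Then $\tr\widetilde G^p$ is a sum over
  $p$-tuples of admissible families of labeled clusters. Each summand is a product
  of one Pauli coefficient per cluster and one single-qubit trace per site. A
  cluster in an admissible family has size at most $2W$, so its coefficients can
  be computed in time $e^{O(W)}$.

  We evaluate the sum by dynamic programming over the layers. A cluster is
  \emph{active} from the first layer that it meets to the last. A cluster of scale
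  $k$ has diameter less than $r_02^{k+1}$, so the clusters active at a given layer
  lie in at most $2r_0+1$ bins of each scale. In an admissible family, their total
  mass is at most
  \begin{equation}\label{eq:active}
    (2r_0+1)\sum_{k\ge0}W2^{-k}+2W=O(W).
  \end{equation}
  Each active cluster contains one of the $O(W)$ terms within distance $r_0$ of
  the layer. We can specify the labeled active clusters by choosing one such term
  for each, then their sizes, their shapes and their labels. Each of these choices
  has $e^{O(W)}$ possibilities.

  For each of the $p$ families, the state at a layer records three things: the
  labeled active clusters, the mass collected so far in the current bin of each
  scale, and the total mass of the heavy bins already completed. There are
  $O(\log(2W))$ counters, each at most $2W$. We discard states that exceed these
  limits or the bound \eqref{eq:active}, which leaves $e^{O(W)}$ states.

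  A transition to the next layer drops the clusters that have ended and adds those
  that start there. It checks that the active supports are disjoint, updates the
  counters, and multiplies by the coefficients of the new clusters and the traces
  at the sites of the layer. Two clusters with intersecting supports are active at
  a common layer, so every violation of disjointness is detected. Admissibility is
  read from the counters at the end. The full sum has $e^{\mathrm{poly}(W)}$
  summands, each with $\mathrm{poly}(W)$ bounded factors, so $\mathrm{poly}(W)$
  bits of precision suffice. The total time is $e^{O(W)}$.

  For the second claim, difference quotients of $\ln Z$ give the gradient in
  \eqref{eq:patch} to error $e^{-CW}$ in time $e^{O(W)}$, for any constant $C$.
  The Hessian lies between $\kappa\I$ and $2|P|\I$, and $|P|=O(W^2)$. A projected
  gradient step of size $1/(2|P|)$ contracts the distance to $\lambda^P$ by the
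  factor $1-\kappa/(2|P|)$. So $\mathrm{poly}(W)$ steps reach error $e^{-W}$.
\end{proof}

\section{Bounds for Local Samplers}\label{sec:samplers}

The first claim of Proposition~\ref{prop:sampler} is an instance of the stability
of rapidly mixing dynamics, and its proof follows the approach of~\cite{CLMP15}.
We use that $\norm{\partial_xO}\le2\osc(O)$, and that a channel in the Heisenberg
picture increases neither the operator norm nor $\osc$.

\begin{proof}[Proof of Proposition~\ref{prop:sampler}]
  Let $\gamma=c_1/2$. By the triangle inequality,
  \begin{equation}\label{eq:convolution}
    \sum_ye^{-c_1|x-y|}e^{-\gamma|y-x_j|}\le Ce^{-\gamma|x-x_j|}.
  \end{equation}
  Induction with \eqref{eq:s2} gives a constant $v\ge1$ such that, if $O$ is
  obtained from $H_j$ by at most $t$ steps of the sampler at any parameters, then
  \begin{equation}\label{eq:cone}
    \norm{\partial_xO}\le Ce^{vt-\gamma|x-x_j|}.
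  \end{equation}
  Telescoping gives, for every $O$,
  \begin{equation}\label{eq:telescope}
    \norm{(\T_\lambda^t-\T_\mu^t)O}\le\sum_{i<t}\norm{(\T_\lambda-\T_\mu)\T_\mu^iO}.
  \end{equation}

  Suppose $\lambda$ agrees with $\mu$ on $B_j(r)$. Combining \eqref{eq:s3} with
  \eqref{eq:convolution}--\eqref{eq:telescope} yields
  $\norm{(\T_\lambda^t-\T_\mu^t)H_j}\le Ce^{vt-\gamma r/2}$. By \eqref{eq:s1} and
  rapid mixing at $\mu$,
  \[
    |a_j(\lambda)-a_j(\mu)|\le\norm{(\T_\lambda^t-\T_\mu^t)H_j}+2\osc(\T_\mu^tH_j)
    \le Ce^{vt-\gamma r/2}+Ce^{-c_1t}.
  \]
  For $t=\lfloor\gamma r/(4v)\rfloor$ this is at most $Ce^{-cr}$. So the mixing
  length is $O(1)$.

  Now suppose $\norm{\lambda-\mu}_\infty\le\delta\le1/2$. Put $u=\ln(1/\delta)$
  and $t_0=\lceil u/c_1\rceil$. Let $O$ be obtained from $H_j$ by at most $2t_0$
  steps. We use \eqref{eq:cone} for the sites with $|x-x_j|>Cu$, and
  $\norm{\partial_xO}\le2\osc(O)$ for the others. For $C$ large, this gives
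  \begin{equation}\label{eq:lip}
    \Lip(O)\le Cu^D\osc(O)+\delta .
  \end{equation}
  Take $O=H_j$ or $O=\T_\lambda^{t_0}H_j$. Rapid mixing, \eqref{eq:s3},
  \eqref{eq:telescope} and \eqref{eq:lip} imply
  \[
    \osc(\T_\lambda^{t_0}O)\le C_1\delta\Lip(O)+C\delta\sum_{i<t_0}\Lip(\T_\mu^iO)
    \le C\delta u\bigl(u^D\osc(O)+\delta\bigr).
  \]
  The first choice gives $\osc(\T_\lambda^{t_0}H_j)\le C\delta u^{D+1}$. The
  second then gives
  $\osc(\T_\lambda^{2t_0}H_j)\le C\delta^2u^{2D+2}\le C\delta^{3/2}$, and further
  steps do not increase this quantity. Finally, \eqref{eq:s1} gives
  $|\tr(\rho\,\T_\lambda^tH_j)-a_j(\lambda)|\le2\osc(\T_\lambda^tH_j)$.
\end{proof}

\begin{lemma}\label{lem:lindblad}
  Let $\mathcal L_\lambda=\sum_Q\mathcal L_{Q,\lambda}$ be a Lindbladian in the
  Heisenberg picture with stationary state $\xi_\lambda$. Here $Q$ ranges over
  cubes of integer radius $r_Q$ centered in $\Lambda$. Suppose that
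  $\mathcal L_{Q,\lambda}$ acts only on $Q$, annihilates $\I$, and satisfies
  \[
    \norm{\mathcal L_{Q,\lambda}}\le Ce^{-cr_Q},\qquad
    \norm{\mathcal L_{Q,\lambda}-\mathcal L_{Q,\nu}}
    \le Ce^{-cr_Q}\sum_{k:\,x_k\in Q}|\lambda_k-\nu_k|
  \]
  in the completely bounded norm. Then $\T_\lambda=e^{\mathcal L_\lambda}$ is a
  local sampler.
\end{lemma}

\begin{proof}
  Every $O$ is within $\sum_{y\in Q}\norm{\partial_yO}$ of an operator that is
  trivial on $Q$. So a map $\mathcal A$ that acts only on $Q$ and annihilates $\I$
  satisfies $\norm{\mathcal AO}\le\norm{\mathcal A}\sum_{y\in Q}\norm{\partial_yO}$.
  The commutator $[\partial_x,\mathcal L_{Q,\lambda}]$ is such a map if $x\in Q$,
  and it vanishes otherwise. Summing over $Q$ gives
  $\norm{[\partial_x,\mathcal L_\lambda]O}\le\sum_yA_{xy}\norm{\partial_yO}$ with
  $A_{xy}=Ce^{-c|x-y|}$. Duhamel's formula and Gr\"onwall's inequality yield
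  \[
    \norm{\partial_xe^{t\mathcal L_\lambda}O}\le\sum_y(e^{tA})_{xy}\norm{\partial_yO}
    \le\sum_ye^{Ct-c|x-y|/2}\norm{\partial_yO}.
  \]
  This proves \eqref{eq:s2}. For \eqref{eq:s3}, write
  $\norm{(\T_\lambda-\T_\nu)O}\le\int_0^1
  \norm{(\mathcal L_\lambda-\mathcal L_\nu)e^{t\mathcal L_\nu}O}\,dt$. Then apply
  the first observation to each
  $\mathcal A=\mathcal L_{Q,\lambda}-\mathcal L_{Q,\nu}$, followed by the last
  display.
\end{proof}

\section{Hardness of the Forward Mapping}\label{sec:hardness}

This section proves Theorem~\ref{thm:forward}. We use the standard device of
storing a Boolean variable in the phase of a large ordered
system~\cite{Sly10,GJM15}. For a graph on $\{1,\dots,N\}$ with edge set $E$ and no
isolated vertex, let $v(\sigma)=-|E|^{-1}\sum_{ij\in E}\sigma_i\sigma_j$ for
$\sigma\in\{\pm1\}^N$. By the inapproximability of Max-Cut~\cite{ALMSS98}, there
is a constant $g\in(0,1)$ such that, given the graph and a rational
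$\theta\in[0,1]$, it is NP-hard to distinguish $\max v\ge\theta+g$ from
$\max v\le\theta-g$. We may assume that $N$ is large.

\paragraph{Construction.}
Let $T=N|E|$ and $b=20T$. A \emph{cell} is a square of side $7b$. Let $\Omega_0$
be a square of $NT\times NT$ cells. Divide it into $N$ horizontal strips of equal
width, and also into $N$ vertical strips. For $1\le i\le N$, let $\Omega_i$ be the
union of the $i$-th horizontal and the $i$-th vertical strip. For $0\le i\le N$,
place spins $z_{i,x}\in\{\pm1\}$ at the sites $x\in\Omega_i$, and couple nearest
neighbors within each region ferromagnetically, with a large constant integer
strength $J\le\beta$.

For each edge $ij$ with $i<j$, choose $N$ cells in the intersection of horizontal
strip $i$ and vertical strip $j$. Call a central site of each chosen cell a
\emph{contact} for $ij$. Add to the exponent of the Gibbs state the function
\[
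  U=\sum_{ij\in E}\ \sum_{x\text{ contact for }ij}
  (1+z_{0,x})(-z_{i,x}z_{j,x}-\theta).
\]
It has $T$ summands, each in $[-4,2]$. The terms are the nonconstant monomials
that occur above, together with $z_{0,x}$ for every $x\in\Omega_0$, whose
coefficient is zero away from the contacts. Thus $m\le9|\Omega_0|$. Each site
carries at most three spins, so stretching one coordinate by a factor of three
places the system on $\mathbb{Z}^2$ with $r_0=5$.

\paragraph{The ferromagnets without $U$.}
In the Edwards--Sokal representation, the spins are obtained by giving independent
uniform signs to the clusters of a random-cluster configuration. That
configuration can be coupled to contain a Bernoulli bond percolation of density
$\tanh J$ (see~\cite[Chapters 1 and 3]{Gri06}). Below, open paths refer to this
percolation.

Consider a spin whose box of radius $3b$ lies in its region. Call it
\emph{loose} if no open path joins it to the boundary of the box. By counting dual
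circuits, this has probability at most $q$, where $q\to0$ as $J\to\infty$,
uniformly in $b$. These events are independent for disjoint boxes and for
different regions. Let $\mathcal G$ be the event that both of the following hold.
\begin{enumerate}
\item In every region, every $b\times2b$ or $2b\times b$ rectangle is crossed the
  long way by an open path.
\item In $\Omega_0$, in each residue class of sites modulo $7b$, at most a tenth
  of the spins under consideration are loose.
\end{enumerate}
A rectangle fails only if it contains a closed dual path of length at least $b$.
Each residue class has at least $T^2$ spins with disjoint boxes, so for small $q$
it fails with probability at most $(2q^{1/10})^{T^2}$. A union bound gives
$\Pr(\mathcal G^c)\le e^{-10T}$ when $J$ and $N$ are large.

Tile each region by squares of side $b$. On $\mathcal G$, the crossings of the
rectangles formed by adjacent tiles join into one connected set. It contains a
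circuit in the ring of eight tiles around any interior tile, so it is connected to
every spin under consideration that is not loose. Let $\sigma_i$ be the sign of
this set in region $i$. Given the bonds, $\sigma_0,\dots,\sigma_N$ are independent
and uniform. By the second condition,
$\sigma_0|\Omega_0|^{-1}\sum_xz_{0,x}\ge3/4$ on $\mathcal G$.

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
  The Gibbs distribution is obtained from the one above by reweighting with $e^U$.
  Let $F$ count the contacts at which one of the three spins is loose. On
  $\mathcal G$,
  \[
    |U-U^*|\le6F,\qquad U^*=(1+\sigma_0)\,T\,\bigl(v(\sigma)-\theta\bigr).
  \]
  For large $J$ we have $\mathbb{E}\,e^{6F}\le(1+3qe^6)^T\le e^{gT/2}$. Jensen's
  inequality then gives
  $\mathbb{E}[e^{-6F};\mathcal G]\ge e^{-gT/2}-e^{-10T}\ge\frac12e^{-gT/2}$. So
  the weight of $\mathcal G$ together with a given choice of signs is
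  $2^{-N-1}e^{U^*}$, up to a factor between $\frac12e^{-gT/2}$ and $e^{gT/2}$.

  The maximum of $U^*$ is $0$ for $\sigma_0=-1$, and it is $2T(\max v-\theta)$ for
  $\sigma_0=1$. These two values differ by at least $2gT$. The less favorable value
  of $\sigma_0$ therefore has Gibbs probability at most $2^{N+1}e^{-gT}$, which
  tends to zero because $T\ge N^2/2$. Since $-4T\le U\le2T$, the Gibbs probability
  of $\mathcal G^c$ is at most $e^{-4T}$.

  Hence the mean magnetization of $\Omega_0$ is at least $1/2$ when
  $\max v\ge\theta+g$, and at most $-1/2$ when $\max v\le\theta-g$. Since
  $m\le9|\Omega_0|$, any $\tilde\alpha$ with
  $\norm{\tilde\alpha-a(\mu)}_{\mathrm{rms}}\le1/10$ determines this mean to within
  $3/10$, and so decides the instance.
\end{proof}

\end{document}
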